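\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Bode-Type Integral for Nesterov's ODE with Arbitrary Damping in $N$-Player Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nesterov's ODE diverges in a quadratic game as soon as the pseudo-gradient matrix has a non-real eigenvalue. We ask how much of this instability is due to the damping $3/t$ and how much is forced by the $O(1/t^2)$ rate. Suppose a damping $a(t)\ge0$ has worst-case rate $K/(2t^2)$ on normalized convex quadratic potential games, and let $\Theta(r)$ be the angle up to which eigenvalues of modulus $r$ are stable. We prove that
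\[
\int_0^\infty\frac{\Theta(r)}{\pi-\Theta(r)}\,\frac{dr}{r}\le\log K .
\]
Thus no accelerated damping is stable on a sector, however thin. An analogous inequality holds for every discrete first-order method with predetermined coefficients.

Conversely, we construct non-monotone dampings that keep the $O(1/t^2)$ rate on all convex potentials and converge exponentially in non-potential games. A set of eigenvalues can be stabilized in this way, with a gain margin, if and only if its maximal angles on geometric annuli are acute and summable. For a truncated sector of half-angle $\theta$ and modulus ratio $\kappa$, the best $K$ has exact order $\kappa^{\theta/(\pi-\theta)}$. Every rate slower than $1/t^2$ is compatible with convergence in all strongly monotone Lipschitz games.
\end{abstract}

\section{Introduction}
The accelerated gradient method \cite{nesterov} is modeled in continuous time by
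\begin{equation}
\ddot x(t)+a(t)\dot x(t)+F(x(t))=0, \label{eq:ode}
\end{equation}
with $F=\nabla f$ and $a(t)=3/t$. For convex $f$, the error $f(x(t))-\min f$ is then $O(1/t^2)$ \cite{su}. In a quadratic game, $F(x)=Gx$ with $G$ generally non-symmetric. Paek \cite{paek} solved this case with Bessel functions and showed that every eigenvalue $\lambda\notin\R_{\ge0}$ produces growth at the exponential rate $|\im\sqrt\lambda|$, even when gradient play converges.

That computation concerns one damping, and many others attain the $O(1/t^2)$ rate. This leads to our question: \emph{which games can be stabilized by a damping that is still accelerated on potential games?} The answer is governed by an integral constraint resembling Bode's integrals in feedback design \cite{bode}. The rate constant fixes a finite budget of eigenvalue angle, which must be shared among all scales of $|\lambda|$.

\subsection{Contributions}
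First, we prove the integral inequality for every nonnegative damping (Theorem~\ref{thm:bode}), and a counterpart for all discrete methods with predetermined coefficients (Theorem~\ref{thm:discrete}). Second, we characterize the sets of eigenvalues that an accelerated damping can stabilize with a gain margin (Theorem~\ref{thm:criterion}). Neither regularity of the set nor diagonalizability of $G$ is assumed. Third, we show that the integrand is optimal at every acute angle (Theorem~\ref{thm:price}). Finally, we show that the obstruction disappears if the rate is relaxed by any unbounded factor (Theorem~\ref{thm:slower}).

\subsection{Related Work}
The closest results are the instability theorems for $a=3/t$ in \cite{paek} and in Ochoa, Abdelgalil, and Poveda \cite{ochoa25}. Stability is restored in \cite{ochoa24,ochoa25} by periodic resets, with a period restricted by the constants of the game. A fixed period gives up the uniform $O(1/t^2)$ rate on convex potentials, which is the property we retain. General dampings for convex minimization were studied by Attouch and Cabot \cite{attouch}, whose Lyapunov function we use.

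Azizian et al.~\cite{azizian}, building on semi-iterative methods \cite{eiermann}, relate the best linear rate in games to the shape of a compact spectrum. Jeltsch and Nevanlinna \cite{jeltsch} limit the stability regions of explicit integrators by complex analysis. Our problem couples two requirements on one time-varying method: a rate on the real axis and stability off it.

A qualitative conflict between these requirements is suggested by Szeg\H{o}'s Markov inequality at a corner \cite{szego}, for polynomials bounded uniformly on a sector; see \cite{totik} for related metric estimates. Our inequality assumes only pointwise boundedness on an arbitrary set, has no unspecified constant, and is matched by dampings. Its proof uses Carleman's differential inequality \cite{carleman}. We are not aware of an earlier result of this form.

\subsection{Organization}
Section~\ref{sec:prelim} defines the rate constant and the stability region. Section~\ref{sec:modal} collects the modal estimates and the construction of dampings. The theorems are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. Two longer proofs are in the appendices.

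\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\sigma(G)$ for the spectrum, $dA$ for planar measure, $\delta_b$ for a unit point mass, and $|\mu|$ for the mass of a measure. Square roots have nonnegative real part, and $\arg\lambda\in(-\pi,\pi]$.

We use three classical facts \cite[Chs.~6, 7, 11]{boas}. Let $\Phi\not\equiv0$ be entire, of finite exponential type $\tau=\limsup_{|z|\to\infty}|z|^{-1}\log|\Phi(z)|$. Suppose $\Phi$ is real on $\R$ and $|\Phi|\le B$ there. Then:
\begin{enumerate}
\item[(E1)] $|\Phi(z)|\le Be^{\tau|\im z|}$ for all $z$.
\item[(E2)] $|\Phi'|\le\tau B$ on $\R$ (Bernstein).
\item[(E3)] $R^{-1}\log|\Phi(Re^{i\eta})|\to\tau\sin\eta$ as $R\to\infty$, for almost every $\eta\in(0,\pi)$ (Ahlfors--Heins).
\end{enumerate}

\subsection{Quadratic Games}
Given $G\in\R^{N\times N}$, let player $i$ choose $x_i\in\R$ and pay
\[
J_i(x)=\tfrac12G_{ii}x_i^2+x_i\sum_{j\ne i}G_{ij}x_j .
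\]
The pseudo-gradient $F_i=\partial J_i/\partial x_i$ is $F(x)=Gx$. For symmetric $G$, the game has the potential $\frac12x^\top Gx$. The eigenvalues $\lambda,\bar\lambda$ occur in the two-player game
\[
G_\lambda=\begin{bmatrix}\re\lambda&\im\lambda\\-\im\lambda&\re\lambda\end{bmatrix},
\]
which is strongly monotone if $\re\lambda>0$.

A \emph{convex potential} is a convex function $f$ with a locally Lipschitz gradient and a minimizer $x^\star$. For $F=\nabla f$ we put $f^\star=f(x^\star)$ and
\[
E_0=\tfrac12\|x(t_0)-x^\star\|^2+f(x(t_0))-f^\star .
\]

\subsection{Game Dynamics with Arbitrary Damping}
Fix $t_0>0$. A \emph{damping} is a piecewise continuous function $a:[t_0,\infty)\to\R_{\ge0}$. A trajectory of \eqref{eq:ode} starts \emph{from rest} if $\dot x(t_0)=0$. As in \cite{paek}, the linear dynamics reduce to the modal equation
\begin{equation}
\ddot y+a(t)\dot y+\lambda y=0. \label{eq:modal}
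\end{equation}
Let $y(t,\lambda)$ be its solution with $y(t_0)=1$ and $\dot y(t_0)=0$. It is entire in $\lambda$, and trajectories from rest are $x(t)=y(t,G)x(t_0)$. For $G=G_\lambda$ this gives $\|x(t)\|=|y(t,\lambda)|\,\|x(t_0)\|$.

\begin{definition}[Rate constant]
Set
\[
K(a)=\liminf_{t\to\infty}\;t^2\sup_{0\le\lambda\le1}\lambda\,y(t,\lambda)^2,
\]
and let $\overline K(a)$ be the corresponding upper limit.
\end{definition}

The supremum is twice the worst value of the potential at time $t$, over $0\preceq G\preceq I$ and starts from rest in the unit ball. So $\overline K(a)<\infty$ is the usual accelerated rate on quadratics, while $K(a)<\infty$ asks for it only along a sequence of times.

\begin{definition}[Stability region and angular margin]
Set
\[
\St(a)=\{\lambda\in\C:\sup\nolimits_{t}|y(t,\lambda)|<\infty\},
\]
a countable union of closed sets. For $r>0$, let $\Theta_a(r)$ be half the measure of $\{\phi\in(-\pi,\pi]:re^{i\phi}\in\St(a)\}$.
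\end{definition}

In these terms, \cite{paek} shows that $\St(3/t)=\R_{\ge0}$.

\section{Modal Estimates and Damping Schedules}\label{sec:modal}

\subsection{Growth of a Mode}
The growth exponent of \eqref{eq:modal} under the constant damping $2b\ge0$ is
\[
\chi_b(\lambda)=\re\sqrt{b^2-\lambda}-b .
\]
In particular $\chi_0(re^{i\phi})=\sqrt r\,|\sin(\phi/2)|$ is the rate found in \cite{paek}. Note the scaling $\chi_{sb}(s^2\lambda)=s\chi_b(\lambda)$ for $s>0$.

\begin{lemma}[Exponents]\label{lem:chi}
For $b\ge0$, $\chi_b(re^{i\phi})$ is even in $\phi$ and nondecreasing on $[0,\pi]$. For $b>0$:
\begin{enumerate}
\item[(i)] $\chi_0\le\chi_b+b\le\sqrt{b^2+\chi_0^2}$, and hence $\chi_b\le\chi_0$.
\item[(ii)] $|\chi_b(\lambda)|\le\min\{|\lambda|/b,\sqrt{|\lambda|}\}$.
\item[(iii)] If $b^2\re\lambda\ge|\lambda|^2$, then $\chi_b(\lambda)\le-\re\lambda/(4b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
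Monotonicity and (i) follow from
\begin{equation}
2(\chi_b+b)^2=|b^2-\lambda|+b^2-\re\lambda \label{eq:chi}
\end{equation}
and the triangle inequality. Next, $|\sqrt{b^2-\lambda}-b|=|\lambda|/|\sqrt{b^2-\lambda}+b|\le|\lambda|/b$. Together with $-b\le\chi_b\le\chi_0$, this gives (ii). In (iii), $z=\lambda/b^2$ satisfies $|z|^2\le\re z$, so
\[
|1-z|\le\tfrac12(1+|1-z|^2)\le1-\tfrac12\re z .
\]
By \eqref{eq:chi}, $(1+\chi_b/b)^2\le1-\frac34\re z$, which implies (iii).
\end{proof}

For $\lambda\ne0$ we measure solutions of \eqref{eq:modal} by
\[
\|y\|_\lambda=(|\lambda||y|^2+|\dot y|^2)^{1/2}.
\]

\begin{lemma}[Modal solutions]\label{lem:modal}
Let $a$ be any damping.
\begin{enumerate}
\item[(i)] On an interval of length $T$, $\|y\|_\lambda$ is multiplied by at most $e^{\chi_0(\lambda)T}$. Hence $|y(t,\omega^2)|\le e^{t|\im\omega|}$.
\item[(ii)] If $a\equiv2b$ on the interval, the factor is at most $(1+(2b+\sqrt{|\lambda|})T)e^{\chi_b(\lambda)T}$.
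\item[(iii)] $y(t,\lambda)=\prod_n(1-\lambda/\lambda_n(t))$ with all $\lambda_n(t)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\bigl||\lambda|-\lambda\bigr|=2\sqrt{|\lambda|}\,\chi_0$,
\[
\tfrac{d}{dt}\|y\|_\lambda^2=2\re\bigl((|\lambda|-\lambda)y\bar{\dot y}\bigr)-2a|\dot y|^2\le2\chi_0\|y\|_\lambda^2 .
\]

(ii) In the coordinates $(\sqrt{|\lambda|}\,y,\dot y)$, the system matrix has norm at most $2b+\sqrt{|\lambda|}$ and eigenvalues $-b\pm\sqrt{b^2-\lambda}$. Exponentiate its Schur triangular form.

(iii) Suppose $y(t,\lambda)=0$, and let $w(s)=\exp\int_{t_0}^sa$. Multiplying \eqref{eq:modal} by $w\bar y$ and integrating gives $\int_{t_0}^tw|\dot y|^2=\lambda\int_{t_0}^tw|y|^2$. Thus $\lambda>0$. By (i), $y(t,\cdot)$ has order at most $1/2$, and $y(t,0)=1$. Apply Hadamard's factorization theorem.
\end{proof}

By (iii), $|y(t,re^{i\phi})|$ is even in $\phi$ and nondecreasing on $[0,\pi]$. Consequently
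\begin{equation}
0\ne\lambda\in\St(a)\ \Longrightarrow\ |\arg\lambda|\le\Theta_a(|\lambda|). \label{eq:arc}
\end{equation}

\subsection{An Inequality for Entire Functions}
\begin{lemma}[Angular budget]\label{lem:carleman}
Let $t_j\to\infty$. Let $Y_j$ be entire and real on $\R$, with $Y_j(0)=1$ and $|Y_j(\omega)|\le Ce^{t_j|\im\omega|}$. Suppose that
\[
\limsup_{j\to\infty}|sY_j(s/t_j)|^2\le K<\infty\quad\text{for all }s\in\R .
\]
Let $\alpha(\rho)$ be the measure of the set of $\eta\in(0,\pi)$ with $\sup_j|Y_j(\rho e^{i\eta})|<\infty$. Then
\begin{equation}
\int_0^\infty\frac{\alpha(\rho)}{\pi-\alpha(\rho)}\,\frac{d\rho}{\rho}\le\frac12\log K, \label{eq:budget}
\end{equation}
and
\begin{equation}
\limsup_{j\to\infty}\;t_j^{-1}\log\max_{|\omega|=1}|Y_j(\omega)|>0. \label{eq:growth}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:carleman}.
\end{proof}

\subsection{Construction of Accelerated Dampings}
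A \emph{profile} is a continuous, piecewise linear function $\gamma:[t_0,\infty)\to(0,\infty)$ with $\gamma(t_0)=1$ and slopes in $[-1,\frac12]$. It defines the damping
\[
a=(1+\dot\gamma)/\gamma .
\]
Slope $\frac12$ gives Nesterov's damping with a shifted clock, slope $0$ gives constant damping, and slope $-1$ gives no damping. This parametrization and the energy in the next proof come from \cite{attouch}.

\begin{lemma}[Rate of a profile]\label{lem:rate}
For every profile and every convex potential, trajectories from rest satisfy
\[
f(x(t))-f^\star\le5E_0\big/\max_{s\le t}\gamma(s)^2 .
\]
\end{lemma}
\begin{proof}
Let $z=x+\gamma\dot x$, so that $\dot z=-\gamma\nabla f(x)$. Put $E=\frac12\|z-x^\star\|^2+\gamma^2(f(x)-f^\star)$. By convexity,
\[
\dot E=-\gamma\langle x-x^\star,\nabla f(x)\rangle+2\gamma\dot\gamma\,(f(x)-f^\star)\le0 .
\]
Hence $z$ stays in the ball of radius $\sqrt{2E_0}$ about $x^\star$. So does $x$, because $\dot x=(z-x)/\gamma$ and $x(t_0)=z(t_0)$. It follows that $\frac12\gamma^2\|\dot x\|^2\le4E_0$, and
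\[
f(x)-f^\star+\tfrac12\|\dot x\|^2\le5E_0/\gamma^2 .
\]
The left side is nonincreasing in time, since $a\ge0$.
\end{proof}

Acceleration therefore requires $\gamma$ to reach order $t$ only once per doubling of time. The remaining time can be spent on constant dampings that contract the complex modes.

\begin{lemma}[Time sharing]\label{lem:mix}
Let $\mu=\sum_nm_n\delta_{b_n}$ be a finite positive measure on $(0,\infty)$ with at most countably many atoms, and put
\[
\Lambda_\mu(\lambda)=\chi_0(\lambda)+\sum_nm_n\chi_{b_n}(\lambda).
\]
There is a damping $a$ with the following properties.
\begin{enumerate}
\item[(i)] $\overline K(a)\le1440(1+|\mu|)^2$. For every convex potential, trajectories from rest satisfy
\[
\limsup_{t\to\infty}t^2(f(x(t))-f^\star)\le720(1+|\mu|)^2E_0 .
\]
\item[(ii)] If $\Lambda_\mu<0$ on $\sigma(G)$, then $(x(t),\dot x(t))\to0$ exponentially for all initial data.
\end{enumerate}
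\end{lemma}
\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Integral Constraint}
\begin{theorem}[Bode-type integral]\label{thm:bode}
Let $a$ be a damping with $K(a)<\infty$.
\begin{enumerate}
\item[(a)] The angular margin satisfies
\begin{equation}
\int_0^\infty\frac{\Theta_a(r)}{\pi-\Theta_a(r)}\,\frac{dr}{r}\le\log K(a). \label{eq:bode}
\end{equation}
In particular, $\iint_{\St(a)}|\lambda|^{-2}dA\le2\pi\log K(a)$.
\item[(b)] $\sup_{r\in I}\Theta_a(r)<\pi/2$ for each compact $I\subset(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $t_j\to\infty$ realizing the lower limit $K(a)$, and set $Y_j(\omega)=y(t_j,\omega^2)$. With $\lambda=s^2/t_j^2$ we have $|sY_j(s/t_j)|^2=t_j^2\lambda\,y(t_j,\lambda)^2$. Together with Lemma~\ref{lem:modal}(i), this verifies the hypotheses of Lemma~\ref{lem:carleman} with $K=K(a)$. Squaring doubles angles, so $\alpha(\rho)\ge\Theta_a(\rho^2)$. Substituting $r=\rho^2$ in \eqref{eq:budget} gives \eqref{eq:bode}. The area integral equals $\int_0^\infty2\Theta_a(r)\,dr/r$, so it is at most $2\pi\log K(a)$.

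(b) By Lemma~\ref{lem:modal}, $u_j=t_j^{-1}\log|y(t_j,\cdot)|$ is harmonic on $\Omega=\C\setminus\R_{\ge0}$ and is bounded above by the harmonic function $\chi_0$. It is nonnegative for $\re\lambda\le0$, and its maximum on the unit circle is at $-1$. By \eqref{eq:growth} and Harnack's inequality for $\chi_0-u_j$, a subsequence converges locally uniformly on $\Omega$ to a harmonic function $u$ with $u(-1)>0$.

We claim that $u(ir)>0$ for all $r>0$. The product formula gives
\[
u_j(\pm ir)=\frac1{2t_j}\sum_n\log\bigl(1+r^2/\lambda_n(t_j)^2\bigr).
\]
Hence $0\le u(\pm igr)\le\max\{1,g^2\}u(ir)$ for all $g>0$. If $u(ir)=0$ for one $r$, then $u$ vanishes on the whole imaginary axis. Since $0\le u\le\sqrt{|\lambda|}$ in the left half-plane, the Phragm\'en--Lindel\"of principle then gives $u(-1)=0$, a contradiction.

By continuity, there is $\phi\in(0,\pi/2)$ with $u(re^{i\phi})>0$ for all $r\in I$. These points lie outside $\St(a)$, and so do the points of the same modulus and larger angle. Thus $\Theta_a\le\phi$ on $I$.
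\end{proof}

\begin{corollary}[No stable sector]\label{cor:sector}
Let $K(a)<\infty$ and $\arg\lambda=\theta\in(0,\pi/2)$. Then
\[
\int_{\{g>0:\ g\lambda\in\St(a)\}}\frac{dg}{g}\le\frac{\pi-\theta}{\theta}\log K(a).
\]
In particular, for every $\varepsilon>0$ there are arbitrarily small $g>0$ such that all nonzero trajectories from rest are unbounded in the game $g\left[\begin{smallmatrix}1&\varepsilon\\-\varepsilon&1\end{smallmatrix}\right]$.
\end{corollary}
\begin{proof}
Combine \eqref{eq:arc} and \eqref{eq:bode}.
\end{proof}

Lemma~\ref{lem:carleman} does not use the differential equation. A first-order method with predetermined scalar coefficients produces $x_k=p_k(G)x_0$ after $k$ evaluations of $F$, where $\deg p_k\le k$ and $p_k(0)=1$; see \cite{azizian}. This class includes arbitrary momentum sequences, scheduled restarts, anchoring, and extragradient steps.

\begin{theorem}[Discrete methods]\label{thm:discrete}
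Let $p_k$ be real polynomials with $\deg p_k\le k$ and $p_k(0)=1$. Suppose that
\[
K=\liminf_{k\to\infty}\,(2k+1)^2\max_{0\le\lambda\le1}\lambda\,p_k(\lambda)^2<\infty .
\]
Then $\St=\{\lambda:\sup_k|p_k(\lambda)|<\infty\}$ satisfies
\[
\iint_{\St}\frac{dA(\lambda)}{|\lambda|^2\,|1-\lambda|}\le2\pi\log K .
\]
In particular, $\St$ contains no set $\{0<|\lambda|<\varepsilon,\ |\arg\lambda|<\varepsilon\}$.
\end{theorem}
\begin{proof}
Let $k_j$ realize the lower limit. Put $t_j=2k_j+1$ and $Y_j(\omega)=p_{k_j}(\sin^2\omega)$. The function $H_j=Y_j\sin\omega$ has type at most $t_j$, and $\epsilon_j=\max_\R|H_j|$ satisfies $t_j\epsilon_j\to\sqrt K$. By (E2), $|H_j(s)|\le t_j\epsilon_j|s|$. So $|Y_j|\le\frac\pi2t_j\epsilon_j$ on $[-\frac\pi2,\frac\pi2]$, and on $\R$ by periodicity. Now (E1) gives $|Y_j(\omega)|\le Ce^{t_j|\im\omega|}$. For real $s\neq0$,
\[
|sY_j(s/t_j)|\le|s|\epsilon_j/|\sin(s/t_j)|\to\sqrt K .
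\]
Thus Lemma~\ref{lem:carleman} applies.

Let $S=\{\omega:\im\omega>0,\ \sin^2\omega\in\St\}$, a $\pi$-periodic set, and let $D=\{0<\re\omega<\pi,\ \im\omega>0\}$. The expansion $\sin^{-2}\omega=\sum_{n\in\Z}(\omega+n\pi)^{-2}$ and \eqref{eq:budget} give
\[
\iint_{S\cap D}\frac{dA}{|\sin\omega|^2}\le\iint_S\frac{dA}{|\omega|^2}\le\frac\pi2\log K .
\]
Finally, $\lambda=\sin^2\omega$ maps $D$ conformally onto $\C\setminus(-\infty,1]$, with Jacobian $4|\lambda||1-\lambda|$.
\end{proof}

\subsection{Characterization of the Stabilizable Spectra}
Let $\Sigma\subset\C\setminus\{0\}$ be any set closed under conjugation. For $n\in\Z$ put
\[
\theta_n(\Sigma)=\sup\{|\arg\lambda|:\lambda\in\Sigma,\ 4^n\le|\lambda|<4^{n+1}\},
\]
with $\sup\emptyset=0$. Fix a gain margin $g_0>1$, however close to $1$. A \emph{$\Sigma$-game} is a game, with any number of players, whose matrix is $gG$ with $\sigma(G)\subset\Sigma$ and $1\le g\le g_0$.

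\begin{theorem}[Spectral criterion]\label{thm:criterion}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some damping with $K(a)<\infty$ keeps each trajectory from rest bounded in every $\Sigma$-game.
\item[(b)] $\theta_n(\Sigma)<\pi/2$ for all $n$, and $\sum_{n\in\Z}\theta_n(\Sigma)<\infty$.
\item[(c)] Some damping with $\overline K(a)<\infty$ has the $O(1/t^2)$ rate from rest on every convex potential, and makes all trajectories converge exponentially in every $\Sigma$-game.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

Assume (a). The games $gG_\lambda$ show that $\Sigma'=[1,g_0]\Sigma$ lies in $\St(a)$. By \eqref{eq:arc} and Theorem~\ref{thm:bode}(b), each $\theta_n=\theta_n(\Sigma)$ is less than $\pi/2$. Whenever $\theta_n>0$, pick $z_n\in\Sigma$ in the $n$th annulus with $|\arg z_n|\ge\theta_n/2$. Let $g_1=\min\{g_0,4\}$. Then $\Theta_a\ge\theta_n/2$ on $[|z_n|,g_1|z_n|]$, and no point belongs to more than two of these intervals. Hence
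\[
\frac{\log g_1}{2}\sum_n\theta_n\le2\int_0^\infty\Theta_a(r)\frac{dr}r\le2\pi\log K(a),
\]
which proves (b).

Assume (b). Each $\theta_n(\Sigma')$ is at most the maximum of a fixed number of neighboring $\theta_l(\Sigma)$, so $\Sigma'$ also satisfies (b). Choose summable positive numbers $\vartheta_n\ge\theta_n(\Sigma')$ with $\bar\vartheta=\sup_n\vartheta_n<\pi/2$. Set
\begin{gather*}
c=\cos\bar\vartheta,\qquad d=16c^{-3/2},\qquad b_n=2^{n+1}c^{-1/2},\\
M_n=\prod_{l\le n}(1+d\vartheta_l),\qquad m_n=M_n-M_{n-1}.
\end{gather*}
The measure $\mu=\sum_nm_n\delta_{b_n}$ is finite. Moreover $m_n=d\vartheta_nM_{n-1}$ and $1+\sum_{l<n}m_l=M_{n-1}$.

Let $\lambda\in\Sigma'$ lie in the $n$th annulus. Then $\re\lambda\ge c|\lambda|$ and $b_n^2\re\lambda\ge|\lambda|^2$. Lemma~\ref{lem:chi} gives
\begin{align*}
\chi_{b_l}(\lambda)&\le\chi_0(\lambda)\le2^n\vartheta_n &&(l<n),\\
\chi_{b_n}(\lambda)&\le-c^{3/2}2^n/8=-2^{n+1}/d,\\
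\chi_{b_l}(\lambda)&\le0 &&(l>n).
\end{align*}
Summing, $\Lambda_\mu(\lambda)\le M_{n-1}\vartheta_n(2^n-2^{n+1})<0$. Lemma~\ref{lem:mix} now yields (c).
\end{proof}

\begin{corollary}[Single games]
If gradient play $\dot x=-Gx$ is asymptotically stable, then some damping with the $O(1/t^2)$ rate on all convex potentials makes \eqref{eq:ode} converge exponentially for $G$.
\end{corollary}
\begin{proof}
Take $\Sigma=\sigma(G)$.
\end{proof}

\begin{remark}[Decreasing dampings do not suffice]
If $a$ is nonincreasing and $K(a)<\infty$, then $\St(a)=\R_{\ge0}$. Indeed, suppose first that $a\ge2b>0$. For $0<\lambda<b^2$, the ratio $w=-\dot y/y$ solves $\dot w=\lambda-aw+w^2$ and stays in $[0,\lambda/b]$. So $y\ge e^{-\lambda t/b}$, and $\lambda=1/t$ gives $K(a)=\infty$. Hence $a\to0$. For $\lambda\notin\R_{\ge0}$, put $W=\re(\overline{\sqrt{-\lambda}\,y}\;\dot y)$. Then $W(t_0)=0$ and
\[
\dot W=\chi_0\|y\|_\lambda^2-aW\ge(2\chi_0-a)W .
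\]
Thus $W$ becomes positive and grows exponentially. If $y$ were bounded, $\dot y$ and $W$ would grow at most linearly.
\end{remark}

\subsection{Sharpness of the Integral}
\begin{theorem}[Price of a truncated sector]\label{thm:price}
Let $0<\theta<\pi/2$, $r_0>0$, $\kappa\ge1$, and
\[
\Sigma=\{r_0\le|\lambda|\le\kappa r_0,\ |\arg\lambda|\le\theta\}.
\]
\begin{enumerate}
\item[(a)] If $\Sigma\subset\St(a)$, then $K(a)\ge\kappa^{\theta/(\pi-\theta)}$.
\item[(b)] There is a damping with $\overline K(a)\le C_\theta\,\kappa^{\theta/(\pi-\theta)}$ under which all trajectories converge exponentially whenever $\sigma(G)\subset\Sigma$. Here $C_\theta$ depends only on $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:arc} and \eqref{eq:bode}.

For (b), put $q=\theta/(\pi-\theta)\in(0,1)$. By Lemma~\ref{lem:mix}, it suffices to find $\mu$ with $\Lambda_\mu<0$ on $\Sigma$ and $1+|\mu|\le C'_\theta\kappa^{q/2}$. Rescaling the atoms preserves the mass, so we may take $r_0=4/\sin^2(\theta/2)$. By monotonicity in the angle, we need only consider $\lambda=re^{i\theta}$ with $r_0\le r\le\kappa r_0$. At these points $\chi_0\ge2$.

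Start from the infinite measure $d\nu=qb^{q-1}db$. There is a real constant $A$ such that
\[
\int_0^\infty(\sqrt{b^2+s}-b)\,d\nu(b)=As^{(1+q)/2}.
\]
This holds for $s>0$ by scaling, and on $\C\setminus(-\infty,0]$ by analytic continuation. At $s=-\lambda$, the power has argument $-(1+q)(\pi-\theta)/2=-\pi/2$. Therefore
\begin{equation}
\int_0^\infty\chi_b(\lambda)\,d\nu(b)=0. \label{eq:balance}
\end{equation}

We modify $\nu$ at both ends. On $(0,1)$ it has mass $1$ and first moment $q/(1+q)<\frac12$. By Lemma~\ref{lem:chi}(i), $\int_0^1\chi_b\,d\nu\ge\chi_0-\frac12$ and $\chi_1\le\chi_0+\frac1{2\chi_0}-1\le\chi_0-\frac34$. Hence
\begin{equation}
\tfrac14\chi_0+\tfrac34\chi_1\le\int_0^1\chi_b\,d\nu-\tfrac1{16}. \label{eq:low}
\end{equation}
Next put
\[
b_*=\sqrt{\frac{\kappa r_0}{\cos\theta}},\qquad m_*=\frac{4q\,b_*^q}{(1-q)\cos\theta}.
\]
Parts (iii) and (ii) of Lemma~\ref{lem:chi} give
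\begin{equation}
m_*\chi_{b_*}\le-\frac{q\,r\,b_*^{q-1}}{1-q}\le\int_{b_*}^\infty\chi_b\,d\nu . \label{eq:high}
\end{equation}
Let $\mu=3\delta_1+4\nu|_{[1,b_*]}+4m_*\delta_{b_*}$. By \eqref{eq:balance}--\eqref{eq:high}, $\chi_0+\int\chi_b\,d\mu\le-\frac14$. Also $1+|\mu|=4(b_*^q+m_*)=C'_\theta\kappa^{q/2}$. By uniform continuity, $\nu|_{[1,b_*]}$ can be replaced by finitely many atoms of the same total mass while keeping $\Lambda_\mu<0$.
\end{proof}

Letting $\kappa\to\infty$ shows that the integrand in \eqref{eq:bode} is optimal. If $\psi\ge0$ is nondecreasing and $\int\psi(\Theta_a)\,dr/r\le\log K(a)+C$ for all dampings, then $\psi(\theta)\le\theta/(\pi-\theta)$ on $(0,\pi/2)$. Larger angles do not occur, by Theorem~\ref{thm:bode}(b). Letting also $\theta\to0$ shows that the factor $2\pi$ in Theorem~\ref{thm:bode}(a) is optimal.

\subsection{Rates Slower than $1/t^2$}
\begin{theorem}[A universal damping]\label{thm:slower}
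Let $h:[t_0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a damping, depending only on $h$, with the following properties.
\begin{enumerate}
\item[(a)] For every convex potential, trajectories from rest satisfy $f(x(t))-f^\star=O(E_0h(t)/t^2)$.
\item[(b)] If $\sigma(G)$ lies in the open right half-plane, all trajectories converge to $0$.
\item[(c)] If $F$ is strongly monotone and Lipschitz, all trajectories converge to its zero.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the holds and tents defined in Appendix~\ref{app:mix}. Let $b_j=\min\{j,h(t_0+2^j)^{1/4}\}$, so $b_j\to\infty$. Epoch $j$ consists of a hold at level $b_j$ of duration $2^j$, followed by a tent of duration $2^j/b_j^2$. Each ramp lasts at most $2$. The epoch ends at a time $T_j$ with $t_0+2^j\le T_j=O(2^j)$.

(a) For $t\in[T_j,T_{j+1}]$, Lemma~\ref{lem:rate} bounds the error by $45E_0b_j^4/4^j=O(E_0h(t)/t^2)$.

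(b) Let $\lambda$ range over a contour around $\sigma(G)$ in the open right half-plane. For large $j$, Lemmas~\ref{lem:chi}(iii) and~\ref{lem:modal} show that epoch $j$ adds at most
\[
-\frac{2^j\re\lambda}{4b_j}+\frac{2^j\chi_0(\lambda)}{b_j^2}+O(j)\le-\frac{c\,2^j}{j}
\]
to $\log\|y\|_\lambda$, for some $c>0$. Any initial part of the epoch adds at most $O(j)$. So the fundamental matrix of \eqref{eq:modal} tends to zero uniformly on the contour. Cauchy's formula gives (b), as in Appendix~\ref{app:mix}.

(c) Move the zero to the origin, so that $\langle x,F(x)\rangle\ge\ell\|x\|^2$ and $\|F(x)\|\le L\|x\|$ with $\ell>0$. During the hold, $\gamma=1/(2b_j)$. Put $e=\gamma\dot x$ and $V=\|x+e\|^2+\|e\|^2$. For large $j$,
\begin{align*}
\tfrac12\dot V&=-\gamma\langle x+2e,F(x)\rangle-\|e\|^2/\gamma\\
&\le-\tfrac12\gamma\ell(\|x\|^2+\|e\|^2)\le-\tfrac16\gamma\ell V .
\end{align*}
Here $V$ and $U=\|x\|^2+\|\dot x\|^2$ agree up to a factor $O(j^2)$, and $\dot U\le(1+L)U$ at all times. So epoch $j$ adds at most
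\[
-\frac{\ell\,2^j}{6b_j}+\frac{(1+L)2^j}{b_j^2}+O(j)
\]
to $\log U$, and any initial part adds at most $O(j)$. Hence $U\to0$.
\end{proof}

\subsection{Summary}
Table~\ref{tab:summary} lists the rate on convex potentials that is compatible with stability on each set of eigenvalues.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Stability Requirement and Attainable Rate}
\label{tab:summary}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Eigenvalues to be stabilized}&\textbf{Rate}\\
\hline
Acute, summable angles $\theta_n$&$O(t^{-2})$\\
\hline
Truncated sector $(\theta,\kappa)$&exact order $\kappa^{\theta/(\pi-\theta)}t^{-2}$\\
\hline
$\sum\theta_n=\infty$, with a gain margin&never $O(t^{-2})$\\
\hline
Open right half-plane&$O(h(t)t^{-2})$ for any $h\uparrow\infty$\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{A Game That Is Unstable Under $3/t$}
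The main example of \cite{paek} is $G_\lambda$ with $\lambda=6+1.5i$. It diverges at the rate $\chi_0(\lambda)\approx0.304$. By \eqref{eq:chi}, $\chi_2(\lambda)=-\frac32$, so $\mu=\frac14\delta_2$ gives $\Lambda_\mu(\lambda)<-0.07$. The damping of Lemma~\ref{lem:mix}, which holds $a=4$ for about a fifth of each epoch, therefore converges exponentially in this game. It remains accelerated on every convex potential.

\subsection{The Borderline Cusp}
For $p>0$, let $\Sigma_p$ be the set where
\[
|\arg\lambda|\le\bigl(1+\bigl|\log|\lambda|\bigr|\bigr)^{-p}.
\]
Then $\theta_n(\Sigma_p)$ has order $(1+|n|)^{-p}$. By Theorems~\ref{thm:bode} and~\ref{thm:criterion}, an accelerated damping can stabilize $\Sigma_p$ exactly when $p>1$.

\subsection{A Nearly Empty Budget}
For $a=2/t$,
\[
t\omega\,y(t,\omega^2)=\omega t_0\cos\omega(t-t_0)+\sin\omega(t-t_0),
\]
so $K(a)=1+t_0^2$. The right side of \eqref{eq:bode} tends to $0$ with $t_0$. Hence no positive absolute constant can be subtracted from it.

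\section{Conclusion}\label{sec:conclusion}
In a fixed quadratic game where gradient play is asymptotically stable, the instability of Nesterov's ODE can be removed by changing the damping, without losing the $O(1/t^2)$ rate. On a whole sector of eigenvalues, the rate itself forces instability. Inequality \eqref{eq:bode} measures the trade-off between these cases with the optimal integrand.

We have not determined the best constant $C_\theta$ or a converse to Theorem~\ref{thm:discrete}. Without a gain margin, the criterion of Theorem~\ref{thm:criterion} remains sufficient, but we do not claim that it is necessary for sparse sets of eigenvalues. Dampings that depend on the state are outside our analysis.

\section*{Use of Generative AI}
This manuscript was prepared by an AI system, Anthropic's Claude. The examples are closed-form computations; no simulations were run.

\appendices
\section{Proof of Lemma~\ref{lem:carleman}}\label{app:carleman}
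\begin{proof}
\emph{Step 1: the scaling limit.}
Passing to a subsequence can only increase $\alpha$. By Montel's theorem, we may assume that $Y_j(z/t_j)\to\Phi(z)$ locally uniformly. The limit is real on $\R$ and satisfies $\Phi(0)=1$ and $|\Phi(z)|\le Ce^{|\im z|}$. Also $|s\Phi(s)|\le\sqrt K$ on $\R$. Let $\tau$ be its type. Applying (E2) to $z\Phi(z)$ at the origin gives
\begin{equation}
1\le\tau\sqrt K. \label{eq:type}
\end{equation}
Fix $B>C$. By (E3) and dominated convergence, as $R\to\infty$,
\begin{equation}
p(R):=\frac{2}{\pi R^2}\int_0^\pi\Bigl(\log^+\frac{|\Phi(Re^{i\eta})|}{B}\Bigr)^2d\eta\to\tau^2. \label{eq:pR}
\end{equation}

\emph{Step 2: Carleman's inequality.}
Fix $j$. For $\xi\in\R$ and $0\le\eta\le\pi$, put
\[
v(\xi,\eta)=\log^+\frac{|Y_j(e^{\xi+i\eta})|}{B},\qquad M(\xi)=\int_0^\pi v^2\,d\eta .
\]
The growth hypothesis gives
\begin{equation}
0\le v\le\bigl(t_je^\xi\sin\eta-\log(B/C)\bigr)^+. \label{eq:v}
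\end{equation}
Thus $v$ vanishes near the lines $\eta=0,\pi$ and for all sufficiently negative $\xi$. Near each point of its support, $v$ is the positive part of a harmonic function. So $v^2$ has a locally Lipschitz gradient, and $\Delta(v^2)=2|\nabla v|^2$ almost everywhere. It follows that $M'$ is locally Lipschitz and
\[
M''=2\int_0^\pi(v_\xi^2+v_\eta^2)\,d\eta\quad\text{a.e.}
\]
In particular $M'\ge0$.

Let $\beta_j(\xi)\le\pi$ be the measure of $\{\eta:v(\xi,\eta)>0\}$. Wirtinger's inequality on each component of this set gives $\|v\|\le(\beta_j/\pi)\|v_\eta\|$, with norms in $L^2(0,\pi)$. Hence, almost everywhere,
\begin{equation}
M'\le2\|v\|\|v_\xi\|\le\frac{2\beta_j}{\pi}\|v_\eta\|\|v_\xi\|\le\frac{\beta_j}{2\pi}M''. \label{eq:carl}
\end{equation}
Put $Q=e^{-2\xi}M'/\pi$. By \eqref{eq:carl}, $Q$ is nondecreasing. Where $Q>0$ we have $\beta_j>0$ and, almost everywhere, $(\log Q)'\ge2(\pi/\beta_j-1)$. The average
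\[
P_j(\xi):=\frac2\pi e^{-2\xi}M(\xi)=\int_0^\infty2e^{-2s}Q(\xi-s)\,ds
\]
is also nondecreasing. It satisfies $P_j\le Q$ and has the same limit as $Q$ at $+\infty$. By \eqref{eq:v}, $P_j\le t_j^2$, and so $Q\le t_j^2$. Therefore, whenever $P_j(\xi_0)>0$,
\begin{equation}
2\int_{\xi_0}^\infty\Bigl(\frac{\pi}{\beta_j(\xi)}-1\Bigr)d\xi\le\log\frac{t_j^2}{P_j(\xi_0)}. \label{eq:finite}
\end{equation}

\emph{Step 3: passage to the limit.}
Take $R$ large enough that $p(R)>0$, and put $\xi_j=\log(R/t_j)$. Then $P_j(\xi_j)/t_j^2\to p(R)$. Let $\alpha_B(\rho)$ be the measure of the set of $\eta\in(0,\pi)$ with $\sup_j|Y_j(\rho e^{i\eta})|\le B$. For every $j$, $\beta_j(\xi)\le\pi-\alpha_B(e^\xi)$. Using $\xi_0=\xi_j$ in \eqref{eq:finite} and letting $j\to\infty$, we obtain
\[
2\int_0^\infty\frac{\alpha_B(\rho)}{\pi-\alpha_B(\rho)}\,\frac{d\rho}{\rho}\le\log\frac1{p(R)} .
\]
By \eqref{eq:type} and \eqref{eq:pR}, the right side tends to $\log\tau^{-2}\le\log K$ as $R\to\infty$. Since $\alpha_B\uparrow\alpha$ as $B\to\infty$, monotone convergence proves \eqref{eq:budget}.

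Finally, fix $B$ and $R$ as above. For large $j$,
\[
2\max_\eta v(0,\eta)^2\ge P_j(0)\ge P_j(\xi_j)\ge\tfrac12p(R)\,t_j^2 ,
\]
which proves \eqref{eq:growth}.
\end{proof}

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
We build a profile from two kinds of pieces, each starting and ending at $\gamma=1$.
\begin{itemize}
\item A \emph{hold} at level $b$ of duration $T$ keeps $\gamma=1/(2b)$, and hence $a=2b$, for time $T$. It is entered and left by ramps of slope $\pm\frac12$, whose time is additional to $T$.
\item A \emph{tent} of duration $T$ rises with slope $\frac12$ for time $2T/3$ and falls with slope $-1$ for time $T/3$. Its peak is $1+T/3$.
\end{itemize}
Number the atoms by positive integers, and let
\[
I_j=\{n\le j:1/j\le b_n\le j\}.
\]
These sets increase to the full index set. Epoch $j\ge1$ consists of $j$ identical sweeps followed by a tent of duration $2^j$. A sweep contains, for each $n\in I_j$, one hold at level $b_n$ of duration $m_n2^j/j$. Each ramp lasts at most $2j$, so the ramps of a sweep take time at most $4j^2$. Epoch $j$ therefore ends at a time
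\[
T_j\le(1+|\mu|+o(1))\,2^{j+1}.
\]

(i) For $t\in[T_j,T_{j+1}]$,
\[
\max_{s\le t}\gamma(s)\ge\frac{2^j}3\ge\frac{t}{12(1+|\mu|)+o(1)} .
\]
Lemma~\ref{lem:rate} gives the stated rate, uniformly in $f$. For $f(y)=\lambda y^2/2$ with $0\le\lambda\le1$ and $y(t_0)=1$, we have $E_0\le1$. This gives the bound on $\overline K(a)$.

(ii) By Lemma~\ref{lem:chi}(ii), the series defining $\Lambda_\mu$ converges locally uniformly. So $\Lambda_\mu$ is continuous, and $\Lambda_\mu(0)=0$. Choose a union $\Gamma$ of small circles around the eigenvalues of $G$ on which $\Lambda_\mu\le-\delta<0$. All estimates below are uniform in $\lambda\in\Gamma$ and in the nonzero solution of \eqref{eq:modal}.

In epoch $j$, the prefactor in Lemma~\ref{lem:modal}(ii) is $e^{O(j)}$ for each hold. Applying Lemma~\ref{lem:modal}(i) on the ramps, we see that one sweep adds at most
\[
\frac{2^j}{j}\sum_{n\in I_j}m_n\chi_{b_n}+O(j^2)=\frac{2^j}{j}\bigl(\Lambda_\mu-\chi_0+o(1)\bigr)
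\]
to $\log\|y\|_\lambda$. This is negative for large $j$. An unfinished sweep adds at most $o(2^j)$, because its length is $o(2^j)$. All or part of the tent adds at most $\chi_02^j$.

Thus the whole epoch adds at most $(-\delta+o(1))2^j$, and any initial part adds at most $o(2^j)$. For $t\in[T_j,T_{j+1}]$, the total change since $t_0$ is at most $(-\delta+o(1))2^{j+1}$. Since $t=O(2^j)$, the $2\times2$ fundamental matrix $\Psi(t,\lambda)$ of \eqref{eq:modal} decays exponentially in $t$, uniformly on $\Gamma$.

The matrix $\Psi$ is entire in $\lambda$. By Cauchy's formula, the fundamental matrix of the game dynamics is
\[
\frac1{2\pi i}\oint_\Gamma\Psi(t,\lambda)\otimes(\lambda I-G)^{-1}\,d\lambda ,
\]
so it also decays exponentially.
\end{proof}

\end{document}
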